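# A universal limiting kernel for the non-negative locality regularized low-rank graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The non-negative locality regularized latent low-rank representation (NLR-LatLRR) of Liang, Bai and Lin learns the weights of a neighbourhood graph by nuclear norm minimization. We ask what these weights are when the data are $n$ random points of a $d$-dimensional manifold. Under a strong distance penalty, we prove that every minimizer converges in the normalized entrywise $\ell_1$ norm to a self-tuned radial kernel. The kernel depends on neither the manifold nor the density, and it solves a Fourier extremal problem. The result holds in every dimension if the Laplacian term has positive limiting weight, and for $d\le3$ if that weight vanishes. In the latter case the kernel is the Fourier transform of the Hörmander–Bernhardsson extremal function, and we show that it is positive. On a curve with $K$ neighbours per sample, the optimal value is then $(1.84867\ldots+o(1))\,n/K$.

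**KEYWORDS** Low-rank representation; graph construction; continuum limit; nuclear norm; Nikolskii constant

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 62H30; 42B10

## 1. Introduction

Graph-based semi-supervised learning propagates labels along a weighted graph, and many methods obtain the weights from a convex program. Liu et al. [1] introduced low-rank representation (LRR), which expresses the data in terms of themselves with coefficients of least nuclear norm. Liu and Yan [2] added a latent term, and Zhuang et al. [3] required non-negative coefficients. Yin et al. [4] added a Laplacian regularizer, and Fei et al. [5] a distance penalty. Liang, Bai and Lin [6] combined these ingredients in NLR-LatLRR. They observed that it classifies the two-moon data perfectly, although these data follow curves and not subspaces.

The distance penalty in [6] has a special feature: it vanishes on pairs of neighbours. It therefore decides where the weights may be placed, but it has no preference about how they are distributed there. That decision falls to the nuclear norm and the Laplacian term, and the latter has a very small weight in the two-moon experiment. The subspace theory of LRR does not say what the decision will be.

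Such questions have been studied for other learned graphs. Wu and Wu [7] found the limiting kernel of locally linear embedding, whose weights have a closed form. Zhang et al. [8] analysed the affinities given by quadratically regularized optimal transport, a strictly convex problem. Closest in spirit, Tepper et al. [9] observed localized kernels in a non-negative semidefinite program and explained them for highly symmetric data. We know of no continuum limit for an LRR-type graph on a general manifold.

In this paper we determine the weights of NLR-LatLRR. Let $r_j$ be the distance from the sample $X_j$ to its $K$-th nearest neighbour, and let $\omega$ be the volume of the unit ball of $\mathbb R^d$. In the parameter range (4) below, we show that

$$Z_{ij}\approx\frac{\omega}{K}\,\phi_\beta\!\left(\frac{\|X_i-X_j\|_2}{r_j}\right),\tag{1}$$

where $\beta$ is the limiting weight of the Laplacian term and $\phi_\beta$ depends only on $d$ and $\beta$. For $\beta=0$ and $d\le 3$, the Fourier transform of $\phi_0$ is the extremal function of the sharp $L^1$ Nikolskii inequality [10–14]. Almost every pair of neighbours then receives a positive weight, so the model does not sparsify the neighbourhood graph.

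The case $\beta=0$ is the hardest, for two reasons. First, the Nikolskii problem has no sign constraint, so we must prove that its solution is non-negative. Second, the nuclear norm is not strictly convex. Averaging identifies only the mean of the columns of $Z$, and leaves open that the individual columns differ, as they do when the data are cut into small cliques. We exclude this by showing that the Fourier transform of almost every column inherits the zeros of the extremal function.

Section 2 recalls the model and the extremal problem. Section 3 studies the limiting kernel, and Section 4 proves convergence to it. Section 5 lists the resulting constants, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Related works

### 2.1. Notations

We write $\|\cdot\|_*$, $\|\cdot\|$ and $\|\cdot\|_F$ for the nuclear, spectral and Frobenius norms. The symbol $\|\cdot\|_1$ denotes the entrywise $\ell_1$ norm of a matrix or the $L^1$ norm of a function. The $j$-th column of $Z$ is $Z_j$. The letters $c,C$ denote positive constants independent of $n$.

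Let $B$ be the closed unit ball of $\mathbb R^d$, of volume $\omega$. We set

$$\hat\phi(\xi)=\int e^{-i\xi\cdot u}\phi(u)\,du,\qquad \|\phi\|_A=(2\pi)^{-d}\int|\hat\phi(\xi)|\,d\xi ,$$

and use the same notation for measures. The norm $\|\cdot\|_A$ is unchanged when $\phi(u)$ is replaced by $\phi(u/a)$. A radial function is identified with its profile, and an operator $T$ on $L^2(\mathbb R^d)$ with its kernel. The operator $\chi\circ T$ has kernel $\chi(x-y)T(x,y)$.

**Lemma 2.1:** *For matrices and trace class operators the following hold.*

1. *If the sets $S_k$ are disjoint, then $\sum_k\|1_{S_k}T1_{S_k}\|_*\le\|T\|_*$.*
2. *We have $\|\chi\circ T\|_*\le\|\chi\|_A\|T\|_*$. Moreover, $\|[\chi(y_i-y_j)]_{i,j\le k}\|_*\le k\|\chi\|_A$ for any points $y_1,\dots,y_k$.*

The first claim is the pinching inequality. The second follows by Fourier inversion of $\chi$.

### 2.2. NLR-LatLRR: an overview

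Let $X=[X_1,\dots,X_n]\in\mathbb R^{m\times n}$. We call $(i,j)$ a *neighbour pair* if $\|X_i-X_j\|_2\le\max(r_i,r_j)$. If $(i,j)$ is a neighbour pair, or if both samples carry the same label, put $W_{ij}=\exp(-\|X_i-X_j\|_2^2/2)$ and $H_{ij}=0$. Otherwise put $W_{ij}=0$ and $H_{ij}=\|X_i-X_j\|_2$. Let $Q$ be the graph Laplacian of $W$, so that $Tr(ZQZ^{\mathrm T})=\frac12\sum_{i,j}W_{ij}\|Z_i-Z_j\|_2^2$. Model (P4) of [6] is

$$\text{(P)}\quad\begin{aligned}\min_{E,F,L,Z}\ &\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+\frac{\lambda_3}{2}Tr(ZQZ^{\mathrm T})+\lambda_4Tr(H^{\mathrm T}Z)+\frac\gamma2\|F\|_F^2\\ \text{s.t. }\ &X=XZ+LX+E+F,\qquad Z\ge0 .\end{aligned}$$

### 2.3. The Nikolskii problem: an overview

**Lemma 2.2 ([12, Theorems 4.2 and 1.1]):** *Among functions supported in $B$ with integral one, $\|\cdot\|_A$ has a unique radial minimizer $\phi^*$. Write $\hat\phi^*(\xi)=f(|\xi|)$ and $N=\int_0^\infty|f(t)|t^{d-1}dt$. Then*

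$$\int_0^\infty G(t)\operatorname{sign}f(t)\,t^{d-1}dt=N\,G(0)\tag{2}$$

*for every even real entire $G$ of exponential type at most one with $\int_0^\infty|G|t^{d-1}dt<\infty$. Under the additional constraint $\hat\phi\ge0$, the least value of $\omega\|\phi\|_A$ is $2^d$.*

The number $\mathcal L_d=1/(\omega\|\phi^*\|_A)$ is the normalized Nikolskii constant. Hörmander and Bernhardsson [10] computed $\mathcal L_1=0.54092882\ldots$. Bondarenko et al. [11] found a differential equation for $f$ when $d=1$. Gonçalves et al. [13] and Gorbachev [14] extended it to all dimensions. We need the following consequences, which the Appendix derives in our normalization. Put $q_k=\pi(k-1+d/2)$ and $\Gamma=dN$.

**Lemma 2.3:** *We have $f(z)=\prod_{k\ge1}(1-z^2/\tau_k^2)$ with $0<\tau_1<\tau_2<\cdots$, and*

$$z^{d+1}f(z)=\Gamma\sin(z-\pi d/2)+o\big(e^{|\operatorname{Im}z|}\big),\qquad|z|\to\infty.\tag{3}$$

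*The numbers $\delta_k=q_{k+1}-\tau_k$ satisfy $\delta_k>\delta_{k+2}>0$.*

On the circles $|z|=q_k+\pi/2$ we have $|\sin(z-\pi d/2)|\ge ce^{|\operatorname{Im}z|}$. We refer to them as the *standard circles*.

## 3. The limiting kernel

### 3.1. Sampling model and limit problem

Let $\mathcal M\subset\mathbb R^m\setminus\{0\}$ be a smooth compact $d$-dimensional submanifold without boundary, possibly disconnected. The samples are independent, with a continuous positive density $p$ on $\mathcal M$. The first $\ell$ of them carry arbitrary labels. The numbers $K,\ell,\lambda_i,\gamma$ may depend on $n$. With $h=(K/n)^{1/d}$, we assume that

$$\begin{gathered}K/\log n\to\infty,\qquad h\to0,\qquad \ell^2=o(nK),\qquad\lambda_3K\to\beta\in[0,\infty),\\ \lambda_1K/n\to\infty,\quad\lambda_2K\to\infty,\quad\lambda_4Kh\to\infty,\quad\gamma K\to\infty,\quad\gamma Kh^2\to0 .\end{gathered}\tag{4}$$

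For example, $\lambda_2,\lambda_4,\gamma$ may be any positive constants if $K\sim n^a$ with $1/(d+1)<a<2/(d+2)$. The last condition lets $F$ absorb errors as large as the neighbourhood radius. Some growth of $\lambda_1$ is necessary, because $Z=0$, $L=I$ is feasible at cost $\lambda_1m$.

Let $\mathcal P$ be the set of probability densities supported in $B$ with $\|\phi\|_A<\infty$. They are continuous on $\mathbb R^d$. The limit problem is

$$j_\beta=\min_{\phi\in\mathcal P}\ \|\phi\|_A+\beta D(\phi),\qquad D(\phi)=\frac1{4\omega}\int_B\|\phi-\phi(\cdot-v)\|_2^2\,dv.\tag{5}$$

**Lemma 3.1:** *The minimum in (5) is attained. If $\beta>0$, the minimizer $\phi_\beta$ is unique and radial.*

**Proof:** By Plancherel's theorem, $D(\phi)$ is the integral of $|\hat\phi(\xi)|^2$ against a positive multiple of $\int_B(1-\cos\xi\cdot v)\,dv$. This weight is positive for $\xi\ne0$. Existence follows from weak compactness of the probability measures on $B$ and Fatou's lemma. For $\beta>0$ the functional is strictly convex and invariant under rotations. ■

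### 3.2. Non-negativity of the extremal kernel

The next theorem shows that the sign constraint in (5) costs nothing when $\beta=0$ and $d\le3$. For $d=1$ this is also suggested by the expansions in [10,11].

**Theorem 3.2:** *If $d\le3$, then $\phi^*>0$ in the interior of $B$.*

**Proof:** Triples below refer to $d=1,2,3$, in this order. The function $S(z)=\prod_{k\ge1}(1-z^2/q_k^2)$ equals $\cos z$, $\ \sin z/z$, $\ \cos z/(1-4z^2/\pi^2)$. By (3), on the standard circles and on the imaginary axis,

$$\frac{f(z)}{S(z)}=-(\mu+o(1))\frac{q_1^2}{z^2},\qquad\text{where }\ \mu=\frac{4\Gamma}{\pi^2},\ \ \frac{\Gamma}{\pi^2},\ \ \frac{16\Gamma}{9\pi^4}.\tag{6}$$

*Step 1: a bound for $\mu$.* Taking $G=S/(1-z^2/q_1^2)$ in (2) gives $N\le\int_0^\infty|G|t^{d-1}dt$. Hence $\mu$ is at most

$$\int_0^\infty\frac{|\cos t|\,dt}{|t^2-\pi^2/4|},\qquad 2\int_0^\infty\frac{|\sin t|\,dt}{|t^2-\pi^2|},\qquad3\int_0^\infty\frac{t^2|\cos t|\,dt}{|(t^2-\pi^2/4)(t^2-9\pi^2/4)|}.$$

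Without the absolute values in the denominators these integrals vanish, by partial fractions and the oddness of $|\sin u|/u$. So each is twice its part over the interval where the denominator is negative. Put $\iota_k=\int_{(k-1)\pi}^{k\pi}|\sin u|\,du/u$, so that $\iota_1=1.8519\ldots$, $\iota_2=0.4337\ldots$ and $\iota_3=0.2566\ldots$. The three expressions equal

$$\tfrac2\pi\iota_1,\qquad\tfrac2\pi(\iota_1+\iota_2),\qquad\tfrac3{4\pi}(4\iota_1-\iota_2+3\iota_3).$$

Therefore $\mu<1.2,\ 1.5,\ 1.85$.

*Step 2: interlacing.* By (6),

$$\prod_{k\ge1}\frac{1+y^2/\tau_k^2}{1+y^2/q_{k+1}^2}\to\mu\qquad(y\to\infty).$$

Every factor is at least one, so $(q_{k+1}/\tau_k)^2\le\mu$. For $k=1,2$ we have $(q_{k+1}/q_k)^2\ge49/25>\mu$, and hence $\delta_1,\delta_2<\pi$. Lemma 2.3 now gives $q_k<\tau_k<q_{k+1}$ for all $k$. The residue theorem on the standard circles yields

$$f(z)=\sum_{k\ge1}c_k\frac{S(z)}{1-z^2/q_k^2},\qquad c_k=-\frac{2f(q_k)}{q_kS'(q_k)}>0.\tag{7}$$

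Setting $z=0$ gives $\sum c_k=1$. Dividing by $S$ and letting $z\to i\infty$ gives $\sum c_k(q_k/q_1)^2=\mu$. Thus $\mu\ge c_1+(1-c_1)(q_2/q_1)^2$, where $(q_2/q_1)^2=9,\ 4,\ 25/9$. It follows that $c_1>0.97,\ 0.83,\ 0.52$.

*Step 3: inversion.* The function $S(|\xi|)/(1-|\xi|^2/q_k^2)$ is the Fourier transform of a function $\psi_k$ supported in $B$. With $r=|u|$, elementary integration gives the following formulas.

- For $d=1$, $\psi_k=\frac12q_k\sin(q_k(1-r))$.
- For $d=2$, $\psi_k$ is the planar marginal of $q_k\sin(q_k(1-r))/(4\pi r)$ on the unit ball of $\mathbb R^3$.
- For $d=3$, $\psi_k=\dfrac{q_k^2\sin kx\,\sin(k+1)x}{8\pi r\,k(k+1)}$, where $x=\frac\pi2(1-r)$.

In each case $\psi_1$ is bounded and is positive inside $B$. We claim that, for $k\ge2$,

$$-\kappa\,\psi_1\le(q_1/q_k)^2\psi_k\le\psi_1,\qquad\text{where }\ \kappa=1,\ 1,\ \tfrac13.\tag{8}$$

For $d\le2$ this follows from $|\sin jx|\le j\sin x$ on $[0,\pi]$. For $d=3$, let $k'$ be the even and $k''$ the odd member of $\{k,k+1\}$. Then $|\sin k'x|\le\frac{k'}2\sin2x$ and $|\sin k''x|\le k''\sin x$, which gives the upper bound. If $\psi_k<0$, a multiple of $\pi$ lies between $kx$ and $(k+1)x$, so $|\sin k''x|\le\sin x$. Since $k''\ge3$, the lower bound follows.

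By (8), the series $\sum c_k\psi_k$ converges uniformly, and by (7) its sum is $\phi^*$. Hence $\phi^*\ge(c_1-\kappa(\mu-c_1))\psi_1$. The coefficient exceeds $0.74,\ 0.16,\ 0.07$. ■

### 3.3. Rigidity

The following lemma replaces strict convexity.

**Lemma 3.3:** *Suppose that $\phi^*\ge0$.*

1. *For $\beta=0$, the only minimizer of (5) is $\phi_0:=\phi^*$.*
2. *Let $\mathbf t$ be a random probability measure on $B$ with $\mathbb E\,\mathbf t=\phi^*$. If $\hat{\mathbf t}$ almost surely vanishes on all spheres $|\xi|=\tau_k$, then $\mathbf t=\phi^*$ almost surely.*

**Proof:** Let $t$ be a probability measure on $B$ whose transform vanishes on these spheres, and let $e$ be a unit vector. The function $P_e(z)=\hat t(ze)/f(z)$ is entire. Since $|\hat t(ze)|\le e^{|\operatorname{Im}z|}$, formula (3) gives $P_e=O(|z|^{d+1})$ on the standard circles. So $P_e$ is a polynomial with $P_e(0)=1$.

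If $t$ is a minimizer, so is $(t+\phi^*)/2$, and hence $|\hat t+\hat\phi^*|=|\hat t|+|\hat\phi^*|$ everywhere. Thus $\hat t$ vanishes wherever $\hat\phi^*$ changes sign. For almost every $e$ we have $\int_0^\infty|f(s)P_e(s)|s^{d-1}ds<\infty$. By (3) this forces $P_e\equiv1$, which proves the first claim.

For $t=\mathbf t$ and real $y$ we have $P_e(iy)>0$ and $\mathbb E\,P_e(iy)=1$. By Fatou's lemma, $\liminf_{y\to\infty}P_e(iy)<\infty$ almost surely, so $P_e\equiv1$. Applying this to a countable dense set of directions proves the second claim. ■

## 4. Convergence analysis

We first turn matrices into operators on $\mathbb R^d$ by matching samples with cells of equal volume. This device is borrowed from the transport approach to continuum limits [15]. Put $\rho=K/\omega$. The next lemma is proved in the Appendix.

**Lemma 4.1:** *Almost surely, the following hold for large $n$.*

1. *We have $ch\le r_j\le Ch$, and every sample has at most $(1+o(1))K$ neighbours. The samples can be divided into groups of mutual neighbours, each of size at least $cK$.*
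2. *There are a set $\mathcal I\subset\{\ell+1,\dots,n\}$ of size $(1-o(1))n$ and disjoint cells $C_i\subset\mathbb R^d$, $i\in\mathcal I$, of volume $1/\rho$. Their union $\Omega$ consists of cubes, called blocks, at mutual distance at least $10$. The smallest side length tends to infinity, and each cell lies in one block.*
3. *There are positive numbers $\epsilon_n\to0$ such that, whenever $x\in C_i$ and $y\in C_j$ lie in the same block,*
$$\big|\,|x-y|-\|X_i-X_j\|_2/r_j\,\big|\le\epsilon_n.\tag{9}$$

From now on we fix such a realization and write $V=|\Omega|\sim\omega n/K$. Taking $i=j$ in (9) shows that the cells have diameter at most $\epsilon_n$. Choose points $y_i\in C_i$. The pairs with $|y_i-y_j|<1-\epsilon_n$ are neighbour pairs within a common block, and there are $(1-o(1))nK$ of them. By the first part of the lemma, they account for all but $o(nK)$ neighbour pairs.

Let $T=T_n$ be trace class operators with bounded non-negative kernels supported in $\Omega\times\Omega$. Write $t_y(u)=T(y+u,y)$ for the recentred columns and $\bar t=V^{-1}\int_\Omega t_y\,dy$ for their mean. We call the sequence *admissible* if

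$$\int_\Omega\big|\|t_y\|_1-1\big|\,dy=o(V),\qquad\int_\Omega\int_{|u|>1+\epsilon_n}t_y(u)\,du\,dy=o(V).\tag{10}$$

Every subsequence then has a further subsequence along which $\bar t$ converges weakly to a probability measure on $B$. With $\Omega_v=\Omega\cap(\Omega-v)$, we define

$$\mathcal D(T)=\frac1{4\omega}\int_{|v|<1-\epsilon_n}\int_{\Omega_v}\|T(\cdot,y)-T(\cdot,y+v)\|_2^2\,dy\,dv.$$

**Lemma 4.2:** *Let $T$ be admissible, with $\|T\|_*=O(V)$ and $\bar t\to\phi$ weakly. Then $\phi\in\mathcal P$, and*

$$\liminf\|T\|_*/V\ge\|\phi\|_A,\qquad\liminf\mathcal D(T)/V\ge D(\phi).$$

**Proof:** Take a real singular value decomposition $T=\sum\sigma_ku_k\otimes v_k$. Put $a=V^{-1}\sum\sigma_k|\hat u_k|^2$ and $b=V^{-1}\sum\sigma_k|\hat v_k|^2$. The transform of $\bar t$ is $V^{-1}\sum\sigma_k\hat u_k\overline{\hat v_k}$. It is bounded in modulus by $\sqrt{ab}$ and converges pointwise to $\hat\phi$. Therefore

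$$\liminf\sqrt{ab}\ge|\hat\phi|,\qquad\int a=\int b=(2\pi)^d\|T\|_*/V.\tag{11}$$

Fatou's lemma gives the first inequality, and hence $\phi\in\mathcal P$.

Next put $\Delta_{y,v}=t_y-t_{y+v}(\cdot-v)$ and $\Delta_v=\phi-\phi(\cdot-v)$. Since $|\Omega\setminus\Omega_v|=o(V)$, condition (10) shows that $V^{-1}\int_{\Omega_v}\Delta_{y,v}\,dy\to\Delta_v$ weakly, with bounded total variation. As $\Delta_v$ is bounded and continuous, expanding the square gives

$$\frac{\mathcal D(T)}V=D(\phi)+\frac1{4\omega V}\int_{|v|<1-\epsilon_n}\int_{\Omega_v}\|\Delta_{y,v}-\Delta_v\|_2^2\,dy\,dv+o(1).\tag{12}$$

This proves the second inequality. ■

The next two lemmas treat the cases of equality.

**Lemma 4.3:** *In the setting of Lemma 4.2, suppose that $\mathcal D(T)/V\to D(\phi)$. Then*

$$\int_\Omega\|t_y-\phi\|_1\,dy=o(V).\tag{13}$$

**Proof:** Put $e_y=T(\cdot,y)-\phi(\cdot-y)$. By (12), there is $v=v_n$ with $\frac12\le|v|\le\frac34$ such that $\int_{\Omega_v}\|e_y-e_{y+v}\|_2^2\,dy=o(V)$. Let $\Omega'$ be the set of $y$ with $y,y+v,\dots,y+8v\in\Omega$. The triangle and Cauchy–Schwarz inequalities give $\int_{\Omega'}\|e_y-e_{y+8v}\|_2\,dy=o(V)$.

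The balls of radius $2$ about $y$ and $y+8v$ do not overlap. Hence

$$\|e_y\|_1\le C\|e_y-e_{y+8v}\|_2+\int_{|u|>2}(t_y+t_{y+8v})\,du .$$

By (10), the integral of the right-hand side over $\Omega'$ is $o(V)$. The set $\Omega\setminus\Omega'$ has measure $o(V)$, so by (10) it also contributes $o(V)$. ■

**Lemma 4.4:** *In the setting of Lemma 4.2, suppose that $\phi=\phi^*$ and $\|T\|_*/V\to\|\phi^*\|_A$. Then (13) holds.*

**Proof:** *Step 1: the singular vectors.* By (11) and dominated convergence, $\int(|\hat\phi^*|-\sqrt{ab})_+\to0$. Also $\int\sqrt{ab}\le\int a=\int b\to\int|\hat\phi^*|$. It follows that $\sqrt{ab}\to|\hat\phi^*|$ in $L^1$ and $\int(\sqrt a-\sqrt b)^2\to0$. Hence both $a$ and $b$ converge to $|\hat\phi^*|$ in $L^1$.

*Step 2: reduction to a banded kernel.* Fix a smooth $\chi$ with $1_{3B}\le\chi\le1_{4B}$. Let $\Theta$ be convolution with a smooth even probability density $\theta$ supported in $\frac12B$. By the Cauchy–Schwarz inequality,

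$$\|T-\Theta T\|_*^2\le\|T\|_*\,V(2\pi)^{-d}\int|1-\hat\theta|^2a,$$

and the same bound holds for $T-T\Theta$ with $b$ in place of $a$. Given $\eta>0$, Step 1 lets us fix $\theta$ so that $\|T-\Theta T\Theta\|_*\le\eta V$ for large $n$.

Let $T'$ be the part of the kernel with $|x-y|>2$. Then $\|\Theta T'\Theta\|_*\le\|\theta\|_2^2\iint T'=o(V)$. The kernel of $\Theta(T-T')\Theta$ vanishes for $|x-y|>3$. Lemma 2.1 therefore gives

$$\|T-\chi\circ T\|_*\le(1+\|\chi\|_A)(\eta+o(1))V.$$

Since $\eta$ is arbitrary, replacing $T$ by $\chi\circ T$ affects neither the hypotheses nor the conclusion. So we may assume that $T(x,y)=0$ for $|x-y|>4$. Step 1 applies to this operator too.

*Step 3: a bound for individual columns.* For each unit lattice cube $\Lambda$, the range of $T1_\Lambda$ is supported in the concentric cube of side $9$. The lattice cubes split into $9^d$ classes, within each of which these larger cubes are disjoint. By pinching, $\sum_\Lambda\|T1_\Lambda\|\le9^d\|T\|_*$.

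For $M>0$, let $\Omega^M$ be the part of $\Omega$ covered by cubes with $\|T1_\Lambda\|\le M$, and put $T_M=T1_{\Omega^M}$. Then $|\Omega\setminus\Omega^M|\le CV/M$ and $\|T_M\|\le9^dM$. Since $T_MT_M^*\preceq TT^*$ and the square root is operator monotone,

$$T_MT_M^*\preceq\|T_M\|\,(T_MT_M^*)^{1/2}\preceq9^dM\,(TT^*)^{1/2}.$$

Testing this on $e^{-i\xi\cdot x}1_\Omega(x)$ gives $\int_{\Omega^M}|\hat t_y(\xi)|^2dy\le9^dMV\,a(\xi)$. Let $Y$ be uniformly distributed on $\Omega$. By Markov's inequality and Step 1, for every measurable $\Xi\subset\mathbb R^d$ and $\eta>0$,

$$\limsup_n\ \mathbb P\Big(\int_\Xi|\hat t_Y|^2>\eta\Big)\le\frac CM+\frac{9^dM}\eta\int_\Xi|\hat\phi^*|.\tag{14}$$

*Step 4: identification.* The random measures $t_Y$ live on $4B$, and their masses tend to one in mean. Their laws are therefore tight for the weak topology. Any limit in law $\mathbf t$ is a random probability measure on $B$ with $\mathbb E\,\mathbf t=\phi^*$. For bounded $\Xi$ the functional $t\mapsto\int_\Xi|\hat t|^2$ is continuous, so $\mathbf t$ satisfies the bound (14).

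Let $\Xi$ be a ball shrinking to a zero $\xi_0$ of $\hat\phi^*$, and take $\eta=\eta'|\Xi|$. We obtain $\mathbb P(|\hat{\mathbf t}(\xi_0)|^2>\eta')\le C/M$ for all $M,\eta'>0$. So $\hat{\mathbf t}(\xi_0)=0$ almost surely. Using a countable dense set of zeros and Lemma 3.3, we conclude that $\mathbf t=\phi^*$.

Thus $\int_{|\xi|\le R}|\hat t_Y-\hat\phi^*|^2\to0$ in probability for each $R$. Inequality (14) with $\Xi=\{|\xi|>R\}$ controls the tail, on taking first $M$ and then $R$ large. Hence $\|t_Y-\phi^*\|_2\to0$ in probability. The same holds for $\|t_Y-\phi^*\|_1$, because the supports are bounded. The latter variables are uniformly integrable by (10), which gives (13). ■

We next construct a matching feasible point.

**Lemma 4.5:** *The optimal value of (P) is at most $(j_\beta+o(1))V$.*

**Proof:** Let $\phi$ minimize (5). For $i,j\in\mathcal I$ put

$$Z'_{ij}=\frac{\alpha_n}{\rho}\,\phi\Big(\frac{y_i-y_j}{1-2\epsilon_n}\Big),$$

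and let the other entries be zero. By (9), $Z'$ is supported on neighbour pairs. For $j\in\mathcal I$, its column sums equal $\alpha_n(\int_\Omega\phi(x-y_j)\,dx+o(1))$ uniformly. We may therefore choose $\alpha_n\to1$ so that all deficits $w_j=1-\sum_iZ'_{ij}$ are non-negative. Then $\sum_jw_j=o(n)$, and $w_j=o(1)$ uniformly over those $j\in\mathcal I$ for which $y_j$ is at distance at least one from $\partial\Omega$. Lemma 2.1 gives $\|Z'\|_*\le\alpha_nV\|\phi\|_A$.

If $i,j$ belong to the same group $\mathcal G$ of Lemma 4.1, put $Z''_{ij}=w_j/|\mathcal G|$, and otherwise put $Z''_{ij}=0$. There are $O(n/K)$ groups, and each gives a matrix of rank at most one. Hence $\|Z''\|_*\le C\sqrt n\,\|w\|_2/K=o(V)$.

The matrix $Z=Z'+Z''$ is non-negative, is supported on neighbour pairs and has unit column sums. Take $L=0$, $E=0$ and $F=X-XZ$. Then $Tr(H^{\mathrm T}Z)=0$ and $\gamma\|F\|_F^2\le C\gamma nh^2=o(V)$.

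It remains to estimate the Laplacian term. For all but $o(nK)$ neighbour pairs we have $|y_i-y_j|<1$ and, uniformly,

$$\|Z_i-Z_j\|_2^2=\rho^{-1}\big(\|\phi(\cdot-y_i)-\phi(\cdot-y_j)\|_2^2+o(1)\big).$$

Every column satisfies $\|Z_j\|_2^2=O(1/K)$. So the remaining neighbour pairs and the at most $\ell^2$ labelled pairs contribute $o(n)$. Since $W_{ij}\le1$, summation gives $\frac12Tr(ZQZ^{\mathrm T})\le KV(D(\phi)+o(1))$. Now use $\lambda_3K\to\beta$. ■

We can now prove the main result.

**Theorem 4.6:** *Under the assumptions of Section 3.1, the following hold almost surely.*

1. *For every $d\ge1$ and $\beta\ge0$, the optimal value of (P) is $(\omega j_\beta+o(1))\,n/K$.*
2. *Suppose that $\beta>0$, or that $d\le3$. Then every sequence of minimizers of (P) satisfies*
$$\frac1n\sum_{j>\ell}\sum_{i=1}^n\left|Z_{ij}-\frac\omega K\,\phi_\beta\!\left(\frac{\|X_i-X_j\|_2}{r_j}\right)\right|\longrightarrow0.\tag{15}$$
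*The same holds for feasible points whose objective is $1+o(1)$ times the optimal value.*

**Proof:** Consider such a sequence of feasible points. All terms of the objective are non-negative, so each is $O(n/K)$ by Lemma 4.5.

*Step 1: column sums.* By (4), we have $Tr(H^{\mathrm T}Z)=o(nh)$ and $\sum_j\|LX_j+E_j+F_j\|_2=o(n)$. Put $s_j=\sum_iZ_{ij}$. The constraint reads

$$(1-s_j)X_j=\sum_iZ_{ij}(X_i-X_j)+LX_j+E_j+F_j .$$

For $j>\ell$, the sum on the right has norm at most $Chs_j+\sum_iH_{ij}Z_{ij}$. Moreover $\|X_j\|_2\ge c$, and $H_{ij}\ge ch$ unless $(i,j)$ is a neighbour pair. Consequently

$$\sum_{j>\ell}|1-s_j|=o(n),\qquad\sum_{j>\ell}\ \sum_{i\text{ not a neighbour of }j}Z_{ij}=o(n).\tag{16}$$

*Step 2: no concentration.* We claim that any set of $o(nK)$ neighbour pairs with $j>\ell$ carries total weight $o(n)$. Fix $\eta>0$. Only $o(n)$ columns contain more than $\eta K$ of these pairs, and those columns have total weight $o(n)$ by (16). The indicator matrix of the other pairs has column sums at most $\eta K$ and row sums at most $2K$. Its spectral norm is thus at most $\sqrt{2\eta}\,K$. So these pairs carry weight at most $\sqrt{2\eta}\,K\|Z\|_*\le C\sqrt\eta\,n$, and the claim follows.

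Together with (16), this shows that the pairs with $j>\ell$ that do not lie in a common block carry weight $o(n)$.

*Step 3: passage to the limit.* Put $T(x,y)=\rho Z_{ij}$ if $x\in C_i$ and $y\in C_j$ lie in the same block, and $T(x,y)=0$ otherwise. By (9) and Steps 1 and 2, $T$ is admissible. The functions $\sqrt\rho\,1_{C_i}$ are orthonormal, so pinching gives $\|T\|_*\le\|Z\|_*$. Since $W_{ij}=1-O(h^2)$ on neighbour pairs,

$$\tfrac12Tr(ZQZ^{\mathrm T})\ge(1-o(1))\,K\,\mathcal D(T).$$

Pass to any subsequence along which $\bar t\to\phi$. By Lemma 4.2, the objective is at least $(\|\phi\|_A+\beta D(\phi)-o(1))V$. Comparison with Lemma 4.5 proves the first assertion. It also shows that $\phi$ minimizes (5), that $\|T\|_*/V\to\|\phi\|_A$, and that $\mathcal D(T)/V\to D(\phi)$ if $\beta>0$.

If $\beta>0$, Lemmas 3.1 and 4.3 give (13) with $\phi=\phi_\beta$. If $\beta=0$ and $d\le3$, the same follows from Theorem 3.2 and Lemmas 3.3 and 4.4. The limit does not depend on the subsequence, so (13) holds for the whole sequence.

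By (13), (9) and the uniform continuity of $\phi_\beta$, the pairs within a common block contribute $o(\rho V)=o(n)$ to the double sum in (15). On the other pairs, $Z$ has weight $o(n)$ by Step 2. So does the kernel matrix, whose entries are $O(1/K)$ and vanish off the neighbour pairs. ■

**Corollary 4.7:** *Let $\beta=0$ and $d\le3$. Almost surely, the optimal value of (P) is $(1/\mathcal L_d+o(1))\,n/K$, and the proportion of neighbour pairs to which a minimizer gives weight zero tends to zero.*

**Proof:** By Theorem 3.2, $\omega j_0=1/\mathcal L_d$. Fix $\eta>0$. By (9), all but a fraction $O(\eta)+o(1)$ of the neighbour pairs satisfy $j>\ell$ and $\|X_i-X_j\|_2\le(1-\eta)r_j$. On these pairs the kernel in (15) is at least $c(\eta)/K$. By (15), only $o(nK)$ of them can have $Z_{ij}=0$. ■

**Remark 4.1:** The restriction $d\le3$ enters only through Theorem 3.2. For $\beta=0$, the convergence (15) holds in any dimension in which $\phi^*\ge0$.

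## 5. Numerical values

Table 1 lists the constants for $\beta=0$. They are consequences of the proofs, not of experiments. The entry for $d=1$ comes from [10]. The upper bounds follow from Step 1 of Theorem 3.2, since $1/\mathcal L_d=\omega^2\Gamma/(2\pi)^d=(\pi/2)^d\mu$ for $d\le3$.

**Table 1.** Limiting cost in units of $n/K$.

| $d$ | Optimal value of (P) | Least $\omega\Vert\phi\Vert_A$ for positive definite $\phi$ |
|---|---|---|
| 1 | $1.84867\ldots$ | 2 |
| 2 | $<3.60$ | 4 |
| 3 | $<7.17$ | 8 |

In particular, the learned kernel is not positive definite. The case of a curve also shows why rigidity needs proof. Averaging within consecutive arcs of about $K/2$ samples costs about $2n/K$. The triangular kernel has the same cost and the same mean column, although the two matrices are far apart. Theorem 4.6 shows that no such ambiguity exists at the optimum.

## 6. Conclusion

We identified the graph that NLR-LatLRR learns from manifold data under a strong distance penalty. It is a self-tuned kernel graph whose profile solves (5), whatever the geometry and the density. When the Laplacian weight vanishes and $d\le3$, the profile is the Fourier transform of the Hörmander–Bernhardsson function, and the sharp Nikolskii constant gives the optimal value. One case remains incomplete. For $\beta=0$ and $d\ge4$ we proved convergence of the optimal value, but our proof of convergence of the weights needs $\phi^*\ge0$, which we have not established.

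## Appendix

### Proof of Lemma 2.3

The differential equation used below is a form of the one in [11,13,14].

*Zeros.* Suppose that $f$ has a non-real or a multiple zero. Then $f$ is divisible by a non-constant even polynomial $P$ that is non-negative on $\mathbb R$. The function $G=z^2f/P$ has the sign of $f$ and vanishes at $0$, contrary to (2). Hadamard's theorem now gives the product formula. There are infinitely many zeros because $f$ is integrable, and $\tau_k\ge ck$ by Jensen's formula.

Put $g=z^{d+1}f$ and $R=z^df/(z^2-\tau_k^2)$. Then $R\in L^1(\mathbb R)$, and $R'\in L^1(\mathbb R)$ by Bernstein's inequality. Applying (2) to $G=z^{1-d}R'$ gives $2(-1)^{k-1}R(\tau_k)=-\Gamma/\tau_k^2$, that is,

$$g'(\tau_k)=(-1)^k\Gamma.\tag{A1}$$

*The differential equation.* Consider the even function

$$U=\frac{g'^2-2gg''-\Gamma^2}{g^2}=-\Big(\frac{g'}g\Big)^2-2\Big(\frac{g'}g\Big)'-\frac{\Gamma^2}{g^2}.$$

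The numerator vanishes at $\pm\tau_k$ by (A1), and so does its derivative $-2gg'''$. Thus $0$ is the only pole of $U$. The principal part there is that of $-(d^2-1)z^{-2}-\Gamma^2z^{-2d-2}f^{-2}$. Since $f^{-2}$ has positive Taylor coefficients in $z^2$, the principal part is $-\sum_{j=1}^{d+1}b_jz^{-2j}$ with all $b_j>0$.

The rest of $U$ is entire of order at most one. On the four rays where $z^2$ is imaginary we have $|f|\ge1$. On these rays $f'/f=\sum2z/(z^2-\tau_k^2)$ and its derivative are bounded, because $\tau_k\ge ck$. By the Phragmén–Lindelöf principle, the entire part of $U$ is a real constant $U_\infty$.

On $(0,\tau_1)$ the functions $y_\pm=\sqrt g\,\exp(\pm\frac\Gamma2\int dt/g)$ are independent real solutions of

$$y''+\tfrac14Uy=0.\tag{A2}$$

They continue analytically to the plane slit along the negative axis, and $y_+y_-=g$. By Sturm's separation theorem they vanish alternately at the points $\tau_k$. Since (A2) is oscillatory, $U_\infty=\sigma^2$ with $\sigma>0$.

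*Asymptotics.* Because $U=\sigma^2+O(z^{-2})$ is analytic at infinity, (A2) has solutions $e^{\pm i\sigma z/2}(1+O(1/z))$ in $\operatorname{Re}z\ge0$ [16, Chapter 7]. Hence, in that half-plane,

$$g(z)=\alpha\sin(\sigma z-\vartheta)+\alpha'+O\big(e^{\sigma|\operatorname{Im}z|}/|z|\big)$$

with $\alpha>0$ and real $\vartheta,\alpha'$. In particular $f$ has type $\sigma\le1$. If $\sigma<1$, then $G(z)=f(z/\sigma)$ in (2) gives $N\le\sigma^dN$, which is impossible. So $\sigma=1$. Since $f(iy)>0$, we have $\vartheta\equiv\pi d/2\pmod{2\pi}$.

To find $\alpha'$, take a real even function $\nu$ with $\hat\nu\in C_c^\infty(-1,1)$ and $\int\nu=1$. Apply (2) to

$$G(z)=(2\pi j)^{1-d}\big[\nu(z-2\pi j)+\nu(z+2\pi j)\big]$$

and let $j\to\infty$. Dominated convergence gives $\int\nu(t)\operatorname{sign}(\alpha\sin(t-\vartheta)+\alpha')\,dt=0$. This integral equals the mean of the periodic factor, because $\hat\nu$ vanishes at the non-zero integers. Hence $\alpha'=0$. By parity the expansion holds in the whole plane.

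The function $\sin(z-\pi d/2)$ has $2k+d+1$ zeros in $|z|<q_{k+1}+\pi/2$. By Rouché's theorem so does $g$ for large $k$, and $d+1$ of them lie at the origin. Thus $|\delta_k|<\pi/2$ for large $k$, and the expansion then gives $\delta_k\to0$. Cauchy's estimate for the error term and (A1) give $\alpha=\Gamma$, which proves (3).

Finally, $U<1$ on $(0,\infty)$. Sturm's comparison theorem gives $\tau_{k+2}-\tau_k>2\pi$, that is, $\delta_k>\delta_{k+2}$. Since $\delta_k\to0$, all $\delta_k$ are positive. ■

### Proof of Lemma 4.1

Consider $O(n)$ sets, each of probability comparable to $K/n$. They may be deterministic, or balls centred at the samples with radii determined by their centres. Since $K/\log n\to\infty$, Chernoff's bound and the Borel–Cantelli lemma show that, almost surely, all their sample counts are $1+o(1)$ times their means.

A ball of radius $r\to0$ about $x\in\mathcal M$ has probability $(1+o(1))\omega p(x)r^d$, uniformly in $x$. Hence, uniformly in $j$,

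$$r_j^d=(1+o(1))\frac{\rho}{np(X_j)}.$$

By the uniform continuity of $p$, all neighbours of $X_j$ lie within distance $(1+o(1))r_j$. So there are at most $(1+o(1))K$ of them.

For the groups, take the Voronoi cells of a maximal $ah$-separated subset of $\mathcal M$, where $a$ is a small constant. Each has diameter at most $2ah<\min_jr_j$. Each also contains an open ball of radius $ah/2$, and hence at least $cK$ samples. This proves the first part.

For the other parts, fix a large integer $R$ and put $\delta=R^{-2}$. Cover $\mathcal M$, up to a null set, by finitely many disjoint patches $\zeta(O)$, where $O\subset\mathbb R^d$ is bounded and open. If the patches are small, we can choose the charts $\zeta$ and constants $p_O$ so that the following quantities lie in $[1-\delta,1+\delta]$:

- the ratios $\|\zeta(u)-\zeta(u')\|_2/|u-u'|$;
- the ratio $p(\zeta(u))/p_O$;
- the density of the sampling law in the coordinates $u$, divided by $p_O$.

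Define $s$ by $np_Os^d=(1+3\delta)\rho$, and use the coordinates $u/s$. On the patch we have $r_j=(1+O(\delta))s$. For large $n$, the expected number of unlabelled samples per unit volume is at least $(1+\delta)\rho$.

Let $k=\lceil\delta^d\rho\rceil$. Tile $\mathbb R^d$ by small cubes of volume $k/\rho$, and assemble them into blocks with side in $[R,R+1]$. Keep the blocks contained in $O/s$. Since $s\to0$, they fill a fraction $1-o(1)$ of its volume.

Almost surely, for large $n$, each small cube in these blocks contains at least $k$ unlabelled samples. Select $k$ of them, divide the cube into $k$ cells of volume $1/\rho$, and assign one cell to each selected sample. In total, at least $(1-O(\delta))n$ samples are selected. Each lies within $O(\delta)$ of every point of its cell, so (9) holds with error $O(\delta R)=O(1/R)$.

Now translate the blocks of all patches so that their mutual distances are at least $10$. Letting $R$ tend to infinity sufficiently slowly with $n$ completes the proof. ■
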